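# Margins of Victory in Hierarchical Voting Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The smallest coalition that can carry an $n$-layer majority hierarchy is known to be minimized by equal group sizes. We ask a different question: once the ballots are cast, how many must be changed to overturn the result? For $N$ independent voters of equal competence, we first prove that this margin of victory is typically given by a product formula in the reliability functions of the layers. The formula holds up to constant factors if either the depth or the group sizes are bounded, and up to a factor $N^{o(1)}$ in general. Second, at competence $1/2$, we show that the least median margin among $n$-layer hierarchies with at least $N$ voters is $N^{1/2^n}$, up to absolute constants. For fixed $n$, this order is attained exactly when the group sizes below the top layer have orders $N^{1/2},N^{1/4},N^{1/8},\dots$, whereas equal sizes give $N^{1/(2n)}$. We also identify the most fragile hierarchies of fixed depth at higher competence, and we derive a limit law at competence $1/2$ when group sizes far exceed group numbers.

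## Introduction

By Condorcet's jury theorem [1], a large majority vote is almost certain to be correct if voters are independent and each is correct with the same probability $\epsilon>1/2$. Aggregating the votes through intermediate groups lowers this probability [2,3]. Böttcher and Kernell [4] study how the loss depends on group sizes. They also prove that the smallest coalition able to carry an $n$-layer hierarchy of $N$ voters is minimized when all groups have size $N^{1/n}$.

Such a coalition has to prevail against all other voters, and it contains more than $N/2^n$ of them. Someone who wants to overturn an actual election has an easier task. Many ballots already favor the other side, and effort can be concentrated on groups that happened to be close. The relevant quantity is then the *margin of victory*, the least number of cast votes whose reversal changes the outcome.

Margins of random elections are well understood for the common anonymous rules. For generalized scoring rules, Xia [5] and Mossel, Procaccia and Rácz [6] show that close elections have margins of order $\sqrt N$. Hierarchies are not anonymous, so these results do not cover them. For uniformly random votes, Harper's inequality [7] implies that no balanced rule has a larger margin than direct majority, in the stochastic sense (see Heilman [8]). It does not say how much smaller the margin of a hierarchy can be. Iterated majority has also been studied with respect to coalitions fixed before the vote [9], random errors and pivotal voters [10], and the shape of its threshold [11]. We know of no earlier determination of the typical margin in terms of the group sizes.

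In this paper, we first express the margin through the reliability functions of the layers, for arbitrary depth, group sizes, and common competence. At $\epsilon=1$ the formula reduces to the coalition size in [4].

Next, we minimize the margin over group sizes at fixed depth. At $\epsilon=1/2$, equal sizes give the smallest order for two layers, but not for three or more. They are replaced by an iterated square-root law: in each layer below the top, the size of the groups is comparable to their number.

Finally, we let the depth grow. At $\epsilon=1/2$, the smallest possible median margin remains $N^{1/2^n}$, with constants independent of $n$. About $\log_2\log_2N$ layers are therefore necessary and sufficient for a typical election to hinge on a bounded number of votes.

## A model of margins in hierarchical voting

We use the model of [4]. Voters form layer $0$. Each is independently in state $1$ (correct) with probability $\epsilon\in[1/2,1]$ and in state $0$ otherwise. For $1\le i\le n$, the nodes of layer $i-1$ are partitioned into groups of odd size $k_i=2h_i-1\ge3$. Each group is a node of layer $i$ and takes the majority state of its members. There are $N=k_1\cdots k_n$ voters, and layer $i$ has $l_i=k_{i+1}\cdots k_n$ groups, with $l_n=1$. A node of layer $i$ is correct with probability $p_i(\epsilon)$, where

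$$p_0=\epsilon,\qquad p_i=g_{k_i}(p_{i-1}),\qquad g_k(p)=\Pr\big(\mathrm{Bin}(k,p)>k/2\big).$$

The margin $M$ is the least number of votes that must be reversed to change the top node. For example, with three groups of three voters, the profiles $(111,111,000)$ and $(111,110,100)$ both contain six correct votes, but their margins are $2$ and $1$.

Let $\epsilon_*$ be the competence at which $p_n(\epsilon_*)=3/4$, and define

$$\Pi(\epsilon)=\prod_{i=1}^n\Big[1+(k_i-1)\big(p_{i-1}(\epsilon)-\tfrac12\big)\Big],\qquad d=2+\min\{n,\ \log_2\log_2k_{\max}\},$$

where $k_{\max}=\max_ik_i$.

**Theorem 1.** *For every $\gamma>0$ there is a constant $A$, depending only on $\gamma$, such that for all $n$, all group sizes, and all $\epsilon\in[1/2,1]$,*

$$\Pr\left(d^{-Ad}\le\frac{M}{\Pi(\max\{\epsilon,\epsilon_*\})}\le d^{Ad}\right)\ge1-\gamma .$$

The proof is in Appendix A. The factor $d^{Ad}$ is always $N^{o(1)}$, and it is bounded if $n$ or $k_{\max}$ is bounded.

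The $i$th factor of $\Pi$ is roughly the number of members who must be switched in a group of layer $i$. Below the competence $\epsilon_*$, chance fluctuations determine the margin, and the election behaves as though the competence were $\epsilon_*$.

## Influence of group sizes on the margin

We say that $M$ *has order* $T$ if for every $\gamma>0$ there is an $A$ with $\Pr(T/A\le M\le AT)\ge1-\gamma$. For deterministic quantities, $\asymp$ denotes equality up to constant factors. Put

$$\delta=\max\{2\epsilon-1,\ N^{-1/2}\},\qquad \delta_i=\min\{1,\ \delta\sqrt{k_1\cdots k_i}\},\qquad \delta_0=\delta .$$

**Theorem 2.** *Fix $n$. Uniformly in the group sizes and in $\epsilon\in[1/2,1]$, the following hold.*

*(i) The margin has order $T=\prod_{i=1}^n\max\{1,k_i\delta_{i-1}\}$.*

*(ii) We have $T\ge N\delta^{\,2-2^{1-n}}$.*

*(iii) Along a sequence with $\delta\to0$, the two sides of (ii) have a bounded ratio if and only if $k_i\asymp\delta^{-2^{1-i}}$ for all $i<n$.*

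We prove Theorem 2 in Appendix B. For fixed $\epsilon>1/2$, every hierarchy of fixed depth has a margin of order $N$. The differences appear in close elections. At $\epsilon=1/2$, the theorem gives

$$T=\prod_{i=1}^n\max\Big\{1,\sqrt{k_i/l_i}\Big\}\ \ge\ N^{1/2^n}.\tag{1}$$

The lower bound is attained, up to constants, exactly when

$$(k_1,\dots,k_{n-1},k_n)\asymp\big(N^{1/2},N^{1/4},\dots,N^{1/2^{n-1}},N^{1/2^{n-1}}\big).$$

Equal sizes give $T=N^{1/(2n)}$, which is polynomially larger as soon as $n\ge3$.

The intuition behind Eq. (1) is selection. The lead in a typical group of layer $i$ is about $\sqrt{k_i}$. The layers above leave enough choice to work only with the closest fraction $l_i^{-1/2}$ of these groups, and their leads are about $\sqrt{k_i/l_i}$. A layer thus adds little protection unless the size of its groups exceeds their number.

Consider $N=3^{16}$ voters, about 43 million, with $\epsilon=1/2$. In the table below, the last column is computed from the exact recursion (D3).

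| Group sizes, bottom to top | $T$ | $\Pr(M=1)$ |
|---|---|---|
| direct vote | 6561 | 0.0002 |
| $(9,9,81,6561)$ | 81 | 0.02 |
| $(81,81,81,81)$ | 9 | 0.18 |
| $(6561,81,9,9)$ | 3 | 0.33 |

The second and fourth systems have the same smallest winning coalition size and the same slope $p_n'(1/2)$. Neither quantity detects the difference between their margins.

When every factor in Eq. (1) is large, we can also determine the constant and the distribution (Appendix C).

**Theorem 3.** *Let $\epsilon=1/2$, fix $n$, and suppose that $k_i/l_i\to\infty$ for every $i$. With $Z$ a standard normal variable,*

$$\frac{M}{\prod_{i=1}^n\sqrt{k_i/l_i}}\ \longrightarrow\ \frac{(\pi/2)^{n(n-1)/4}}{2^n\,n!}\,|Z|^n\qquad\text{in distribution.}$$

Appendix C also deduces that the lower factor $d^{-Ad}$ in Theorem 1 is best possible, apart from the value of $A$.

## Influence of the number of layers

We first keep the group size fixed, as in the regular trees of [4]. Let $c_k=g_k'(1/2)$.

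**Theorem 4.** *Fix $k=2h-1\ge3$, let all groups have size $k$, and put $\nu=\ln h/\ln c_k$. Uniformly in $n$ and $\epsilon\in[1/2,1]$, the margin has order*

$$1+(2\epsilon-1)^{\nu}h^n .$$

The proof is in Appendix B. For groups of three, $\nu\approx1.71$. Ahlberg and Steif [11] found the same exponent in the tails of the limiting threshold distribution of iterated majority. The result is also analogous to the relation between time constant and correlation length in first-passage percolation [12].

At $\epsilon=1/2$, these trees have margins of order one, but they use $\log_kN$ layers. To find out how few layers are needed, we require constants that do not depend on $n$.

For the lower bound, we allow more general systems. An *irregular hierarchy* is any finite rooted tree whose leaves are the voters and whose other nodes decide by weighted majority. We require that ties are impossible and that all weights lie in $[1,L]$ for an integer $L$. The model above has $L=1$.

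**Theorem 5.** *Let $\epsilon=1/2$, $n\ge1$, and $N\ge1$.*

*(i) Suppose that every voter of an irregular hierarchy lies below at most $n$ groups, and that the product of the sizes of these groups is at least $N$. Then, for all $t>0$,*

$$\Pr(M<t)\le11L^2\sqrt{t/N^{1/2^n}} .$$

*(ii) For every $\gamma>0$ there is an $A$, depending only on $\gamma$, such that some $n$-layer hierarchy of the original model with at least $N$ voters satisfies $\Pr(M\le AN^{1/2^n})\ge1-\gamma$.*

We prove Theorem 5 in Appendix D. It shows that the least median margin among $n$-layer hierarchies with at least $N$ voters is within absolute constant factors of $N^{1/2^n}$. This quantity stays bounded exactly when $n\ge\log_2\log_2N-O(1)$.

## Discussion and conclusion

Group sizes affect the margin of a close election far more than they affect the slope of its reliability function. At fixed depth, $p_n'(1/2)$ lies between $\sqrt{N/2^n}$ and $\sqrt N$ for all group sizes (Lemma 1). The margin at $\epsilon=1/2$ ranges from order $N^{1/2^n}$ to order $\sqrt N$. Fragility is greatest when large constituencies feed a sequence of rapidly shrinking councils.

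Several questions remain. First, our limit law covers only the regime $k_i\gg l_i$, and it would be useful to have one for the most fragile hierarchies, where $k_i\asymp l_i$ for $i<n$. Second, we assumed equal competence and full participation. Differences between groups, such as those considered in [4], change the supply of close groups and may change the exponents. Third, Theorem 5 does not determine the best dependence on the weight ratio $L$.

## Appendix A: The product formula

### Bias sequences

Let $U_{(1)}<\dots<U_{(k)}$ be the order statistics of $k=2h-1$ independent uniform variables on $[0,1]$. Then $g_k(p)=\Pr(U_{(h)}\le p)$, which defines $g_k$ on the whole real line. Put $m_k(x)=2g_k\big(\frac{1+x}2\big)-1$. On $[0,1]$,

$$m_k'(x)=c_k(1-x^2)^{h-1},\qquad c_k=h\binom kh2^{1-k}.$$

Thus $m_k$ is concave on $[0,\infty)$ and vanishes at $0$. We will repeatedly use that $m_k(\lambda x)\ge\lambda m_k(x)$ for $0\le\lambda\le1$, with the reverse inequality for $\lambda\ge1$.

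**Lemma 1.** *For $0\le x<1$,*

$$1-m_k(x)^2\le(1-x^2)^h,\qquad \sqrt h\le c_k\le\sqrt k,\qquad \frac{m_k(x)}{1-m_k(x)^2}\ge\frac{c_kx}{1-x^2}.$$

*Proof.* The function $\varphi(x)=1-(1-x^2)^h-m_k(x)^2$ vanishes at $0$ and $1$, and

$$\varphi'(x)=2x(1-x^2)^{h-1}\big[h-c_km_k(x)/x\big].$$

The bracket is increasing by concavity. Hence $\varphi$ first decreases and then increases, so $\varphi\le0$. This is the first inequality, and letting $x\to0$ gives $c_k^2\ge h$. If $S$ is a sum of $k$ independent uniform signs, then $c_k=\mathbb E|S|\le\sqrt k$. Finally, $m_k(x)\ge xm_k'(x)=c_kx(1-x^2)^{h-1}$, and dividing by the first inequality gives the third. ∎

A *bias sequence* is a sequence with $x_0\in[0,1]$ and $x_i=m_{k_i}(x_{i-1})$. It is nondecreasing, and any one of its terms determines the others monotonically. We write

$$w_i=(h_i-1)x_{i-1},\qquad\Pi[x]=\prod_{i=1}^n(1+w_i),\qquad\Gamma_i=c_{k_{i+1}}\cdots c_{k_n}.$$

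The actual biases are $b_i=2p_i(\epsilon)-1$. Let $\hat b$ be the bias sequence with $\hat b_n=\max\{b_n,1/2\}$, so that $\Pi[\hat b]=\Pi(\max\{\epsilon,\epsilon_*\})$. Lemma 1 and the bound $m_k(x)\le c_kx$ give

$$x_n\le\Gamma_ix_i\le\frac{x_n}{1-x_n^2}.\tag{A1}$$

Fix $0<\eta\le1/144$. Call layer $i$ *saturated* for $x$ if $x_{i-1}>1-\eta$.

**Lemma 2.** *There is an integer $1\le D\le A_0(\eta)\,d$ with the following property. For every bias sequence, the unsaturated layers can be split into at most $D$ "active" layers and a set of "quiet" layers with $\sum_{\rm quiet}w_i\le\eta$.*

*Proof.* If $n\le d$, declare all unsaturated layers active. Otherwise $d=2+\log_2\log_2k_{\max}$. Put $E_i=-\ln(1-x_i^2)\ge x_i^2$. By Lemma 1, $E_i\ge h_iE_{i-1}\ge2E_{i-1}$. An unsaturated layer has $E_{i-1}\le\ln(1/\eta)$.

Let $0<\theta\le1$. If $w_i\ge\theta$, then $h_i\sqrt{E_{i-1}}\ge\theta$, and hence

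$$E_{i-1}/\theta^2\ge k_{\max}^{-2},\qquad E_i/\theta^2\ge\sqrt{E_{i-1}/\theta^2}.$$

After $\lceil\log_2\log_2k_{\max}\rceil+1\le d$ such layers, the current value of $E$ is at least $\theta^2/2$. It at least doubles in each further layer. Therefore at most $d_0+2\log_2(1/\theta)$ unsaturated layers have $w_i\ge\theta$, where $d_0=d+2+\log_2\ln(1/\eta)$.

For $j>d_0$, the $j$th largest $w_i$ among unsaturated layers is thus at most $2^{-(j-d_0)/2}$. Let $D$ exceed $d_0$ by a sufficiently large constant depending on $\eta$, and declare the layers with the $D$ largest values active. ∎

Suppose that two bias sequences $x,x'$ both end in $[\eta,1-\eta]$. They have no saturated layers, and (A1) gives $x_i'\le\eta^{-2}x_i$. Treating the active and quiet layers of $x$ separately, we obtain

$$\Pi[x']\le\eta^{-2D}e^{1/\eta}\,\Pi[x].\tag{A2}$$

### The effect of one layer

Let the *cost* $C_i$ be the least number of votes that must be reversed to put a given node of layer $i$ in state $0$. Then $C_0\in\{0,1\}$ and $\Pr(C_i>0)=p_i$. Moreover, $C_i$ is the sum of the $h_i$ smallest of $k_i$ independent copies of $C_{i-1}$.

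The cost $C_n'$ of producing state $1$ has the law of $C_n$ at competence $1-\epsilon$. It is stochastically smaller than $C_n$, because $C_n$ is increasing in the votes. Exactly one of $C_n,C_n'$ is positive, and that one equals $M$.

**Lemma 3.** *Write $k,h,g,m$ for the quantities of layer $i$, and let $t>0$. The following hold at every competence in $[0,1]$.*

*(a) If $\Pr(C_{i-1}\ge t)\ge p\ge0$ and $\tau\ge0$, then*

$$\Pr\big(C_i\ge t\max\{1,(h-1)\tau\}\big)\ge g(p-\tau).$$

*(b) Suppose that $0\le y\le a\le1$, $\Pr(C_{i-1}=0)\ge\frac{1-a}2$, and $\Pr(C_{i-1}\le t)\ge\frac{1+y}2$. Then, for every integer $r\ge1$,*

$$\Pr(C_i\le rt)\ge\frac{1+m(y)}2-\frac{2(h-1)a}{r}\,m(a).$$

*For $r=h$, the last term can be omitted.*

*Proof.* (a) Let $s=\lfloor(h-1)\tau\rfloor$ and $\tau'=s/(h-1)\le\tau$. If at least $h+s$ members have cost at least $t$, then $C_i\ge(s+1)t\ge t\max\{1,(h-1)\tau\}$. It therefore suffices to show that

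$$\Pr\big(\mathrm{Bin}(k,p)\ge h+s\big)\ge g(p-\tau').$$

This is immediate if $s=0$ or $s\ge h-1$. Otherwise, it says that $U_{(h+s)}$ is stochastically smaller than $U_{(h)}+\tau'$. The two densities are proportional to $v^{h+s-1}(1-v)^{h-s-1}$ on $(0,1)$ and to $[(v-\tau')(1-v+\tau')]^{h-1}$ on $(\tau',1+\tau')$. On $(\tau',1)$, their ratio has logarithmic derivative

$$\frac sv\Big(1-\frac1{v-\tau'}\Big)+\frac s{1-v}\Big(1-\frac1{1-v+\tau'}\Big)<0 .$$

The likelihood ratio is thus nonincreasing on the union of the supports, which gives the stochastic order.

(b) Generate the members' costs by applying their quantile function to independent uniform variables. The event $U_{(h)}\le\frac{1+y}2$ has probability $\frac{1+m(y)}2$. On this event $C_i\le tY$, where

$$Y=\#\big\{j\le h:U_{(j)}>\tfrac{1-a}2\big\}\le h .$$

If also $Y>0$, then $U_{(h)}$ lies in $(\frac{1-a}2,\frac{1+a}2]$, which has probability $m(a)$. Given $U_{(h)}=v$ in this interval, $Y-1$ is binomial with mean $(h-1)\big(1-\frac{1-a}{2v}\big)\le2(h-1)a$. By Markov's inequality, $Y>r$ has conditional probability at most $2(h-1)a/r$. ∎

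### Upper bound

Let $a$ be the bias sequence with $a_n=\max\{b_n,1-\eta\}$, so that $a_i\ge b_i$. Take $w_i$ and the classification of layers from $a$. Set $r_i=1$ for quiet layers, $r_i=\lceil Dw_i/\eta\rceil$ for active layers, and $r_i=h_i$ for saturated layers. Put $e_i=2w_i/r_i$ for unsaturated layers and $e_i=0$ otherwise. Then $\sum_ie_i\le4\eta$.

Starting from $C_0\le1$, Lemma 3(b) and concavity give by induction

$$\Pr(C_i\le r_1\cdots r_i)\ge\frac12+\frac12\Big(1-2\sum_{j\le i}e_j\Big)a_i .$$

Hence each of $C_n,C_n'$ exceeds $\prod_ir_i$ with probability at most $9\eta/2$.

An active layer has $r_i\le(D/\eta)(1+w_i)$, and a saturated layer has $r_i\le(1+w_i)/a_{i-1}$. By Lemma 1, the product of $a_{i-1}^2$ over the saturated layers is at least $1-\sum_{j\ge0}(2\eta)^{2^j}\ge1/4$. Therefore

$$\Pr\big(M>2(D/\eta)^D\,\Pi[a]\big)\le9\eta.\tag{A3}$$

### Lower bound

In each of two cases, we choose numbers $\tau_i\ge0$ and put $t_i=\prod_{j\le i}\max\{1,(h_j-1)\tau_j\}$. We denote by $\alpha_i\in[0,1]$ the number of active layers up to layer $i$, divided by $D$.

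*Case 1: $b_n\le1-\eta$.* Let $a'$ be the bias sequence with $a_n'=\eta$, and take $w_i$ and the classification from $a'$. Set $\tau_i=a_{i-1}'/D$ for active layers and $\tau_i=0$ otherwise.

At an arbitrary competence in $[0,1]$, let $f_i=\Pr(0<C_i<t_i)$, so that $f_0=0$. Lemma 3(a) gives

$$f_i\le g_{k_i}(p_{i-1})-g_{k_i}(p_{i-1}-f_{i-1}-\tau_i)\le m_{k_i}(f_{i-1}+\tau_i).$$

The second inequality holds because the density of $U_{(h)}$ is symmetric and unimodal. By induction and concavity, $f_i\le(1+\alpha_i)a_i'$, so $f_n\le2\eta$. We apply this at competences $\epsilon$ and $1-\epsilon$. Since $\max\{1,w/D\}\ge(1+w)/(2D)$, it follows that

$$\Pr\big(M<(2D)^{-D}e^{-\eta}\,\Pi[a']\big)\le4\eta.\tag{A4}$$

*Case 2: $b_n>1-\eta$.* Take $w_i$ and the classification from $b$. Let $j\ge0$ be the first index with $b_j>1-\eta$, so that the unsaturated layers are $1,\dots,j$. Set $\tau_i=\eta b_{i-1}/D$ for active layers and $\tau_i=0$ otherwise. Lemma 3(a) and concavity give by induction

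$$\Pr(C_i\ge t_i)\ge\tfrac12+\tfrac12(1-2\eta\alpha_i)b_i\qquad(i\le j).$$

In particular, $\Pr(C_j<t_j)\le2\eta$.

For the remaining layers, we use a Peierls-type count. Choose $h_n$ members of the top group, then $h_{n-1}$ members of each of those, and continue down to layer $j$. The resulting *coalition* consists of $H=h_{j+1}\cdots h_n$ nodes of layer $j$, and $C_n$ is the least total cost of a coalition. The number $W_i$ of coalitions below a node of layer $i$ satisfies $W_j=1$ and $4W_i\le(4W_{i-1})^{h_i}$, because $\binom kh\le4^{h-1}$. Thus $W_n\le4^H$.

If $C_n<Ht_j/2$, then more than half of the nodes of some coalition have cost below $t_j$. This has probability at most

$$4^H2^H(2\eta)^{H/2}=(128\eta)^{H/2}\le12\sqrt\eta .$$

Since $M\ge C_n$ and $H\ge\prod_{i>j}(1+w_i)$, we obtain

$$\Pr\Big(M<\tfrac12\big(\tfrac{\eta}{2D}\big)^De^{-\eta}\,\Pi[b]\Big)\le12\sqrt\eta.\tag{A5}$$

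In Case 2, we have $a=b=\hat b$. In Case 1, the sequences $a$, $a'$ and $\hat b$ all end in $[\eta,1-\eta]$, so (A2) compares their products. Choosing $\eta$ with $9\eta+12\sqrt\eta\le\gamma$ and using $D\le A_0(\eta)d$ in (A3)–(A5) proves Theorem 1. ∎

## Appendix B: Fixed depth and fixed group size

**Proof of Theorem 2.** Constants may depend on $n$. Write $N_i=k_1\cdots k_i$. By Lemma 1, every bias sequence satisfies

$$1-\exp(-x_0^2N_i/2^i)\le x_i^2\le x_0^2N_i,$$

so $x_i\asymp\min\{1,x_0\sqrt{N_i}\}$. By (A1), $2\epsilon_*-1\asymp1/\Gamma_0\asymp N^{-1/2}$. Hence $\hat b_i\asymp\delta_i$ and $\Pi[\hat b]\asymp T$. Part (i) now follows from Theorem 1.

Put $\sigma_i=\delta_i^2/\delta_{i-1}$ and $\kappa_i=\max\{1,\delta^2N_i\}$. Since $\delta^2N_i=\delta_i^2\kappa_i$, we have $k_i\delta_{i-1}=\sigma_i\kappa_i/\kappa_{i-1}$. If $\kappa_i>\kappa_{i-1}$, then $\delta_i=1$ and so $\sigma_i\ge1$. In all cases, therefore,

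$$\max\{1,k_i\delta_{i-1}\}=\max\{1,\sigma_i\}\,\kappa_i/\kappa_{i-1}.$$

Multiplying gives $T=N\delta^2\prod_i\max\{1,\sigma_i\}$. Because $\delta_n=1$, we have $\sigma_n\ge1$, and the product $\prod_i\sigma_i^{2^{i-n}}$ telescopes to $\delta^{-2^{1-n}}$. We arrive at the identity

$$\frac{T}{N\delta^{\,2-2^{1-n}}}=\prod_{i=1}^{n-1}\max\Big\{\sigma_i^{-2^{i-n}},\ \sigma_i^{1-2^{i-n}}\Big\}.$$

Each factor is at least $1$, which proves (ii).

The product is bounded if and only if $\sigma_i\asymp1$ for all $i<n$, that is, if and only if $\delta_i\asymp\delta^{2^{-i}}$ for all $i<n$. When $\delta\to0$, this is equivalent to $\delta\sqrt{N_i}\asymp\delta^{2^{-i}}$ for all $i<n$, and hence to the condition in (iii). ∎

**Proof of Theorem 4.** Constants may depend on $k$. Write $x=\hat b$, and let $1,\dots,j$ be the layers with $x_{i-1}\le1/2$, where possibly $j=0$.

For $i\le j$, Lemma 1 gives $x_{i-1}^2\le2^{i-j}\ln(4/3)$. These layers therefore contribute a bounded factor to $\Pi[x]$. For $i>j$, we have $hx_{i-1}\le1+w_i\le h$ and $1-x_{i-1}^2\le(3/4)^{2^{i-j-1}}$. Hence $\Pi[x]\asymp h^{n-j}$.

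Next, $c_k^jx_0\ge x_j\ge1/2$. If $j\ge1$, the last inequality of Lemma 1 gives $c_k^{j-1}x_0\le2/3$. In all cases $x_0\asymp c_k^{-j}$, and so $\Pi[x]\asymp x_0^\nu h^n$. Finally, (A1) shows that $x_0\asymp\max\{2\epsilon-1,c_k^{-n}\}$. Since $c_k^\nu=h$, the claim follows from Theorem 1. ∎

## Appendix C: The limit law

Let $\epsilon=1/2$, and let $M_i$ be the margin of a node of layer $i$. Reversing all votes below a node reverses its state and preserves its margin. The state and the margin of a node are therefore independent.

Let $R_i$ be the number of members who must switch to overturn a group of layer $i$. Then $R_i=(|S|+1)/2$, where $S$ is a sum of $k_i$ independent uniform signs, and

$$\Pr(R_i=r)\le\Pr(R_i=1)=c_{k_i}/h_i.\tag{C1}$$

Given $R_i=r$, the margin $M_i$ is the sum of the $r$ smallest of $h_i+r-1$ independent copies of $M_{i-1}$.

Put $\rho_i=h_i/\Gamma_{i-1}$ and $\mu_i=\rho_1\cdots\rho_i/i!$. Under the assumptions of Theorem 3, all $k_i$ tend to infinity. Since $c_k\sim\sqrt{2k/\pi}$,

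$$\rho_i\sim\tfrac12(\pi/2)^{(n-i+1)/2}\sqrt{k_i/l_i}\to\infty.\tag{C2}$$

We prove two statements by induction on $i$.

- **(a)** For fixed $y>0$, conditionally on $R_i=\lceil y\rho_i\rceil$, we have $M_i/\mu_i\to y^i$ in probability.
- **(b)** For $i<n$ and fixed $z>0$, we have $\Gamma_i\Pr(M_i\le z^i\mu_i)\to z$.

*Proof of (a).* For $i=1$, we have $M_1=R_1$. For $i\ge2$, let $r=\lceil y\rho_i\rceil=o(h_i)$. Let $B(s)$ count the members on the winning side whose margin is at most $s\mu_{i-1}$. Then

$$\frac{M_i}{\mu_{i-1}\rho_i}=\int_0^\infty\frac{(r-B(s))_+}{\rho_i}\,ds .$$

By (b) for layer $i-1$, the binomial variable $B(s)$ has mean asymptotic to $\rho_is^{1/(i-1)}$. Hence $B(s)/\rho_i\to s^{1/(i-1)}$ in probability. The integrand is bounded, and with probability tending to one it vanishes for $s\ge(2y)^{i-1}$. The integral therefore converges in probability to

$$\int_0^\infty\big(y-s^{1/(i-1)}\big)_+\,ds=y^i/i .$$

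Since $\mu_i=\mu_{i-1}\rho_i/i$, this proves (a).

*Proof of (b) and of the theorem.* Let $\psi(y)=\Pr(M_i\le z^i\mu_i\mid R_i=\lceil y\rho_i\rceil)$, with $\psi(y)=0$ if the condition is impossible. For every $i\le n$,

$$\Gamma_i\Pr(M_i\le z^i\mu_i)=\int_0^\infty\frac{\Pr(R_i=\lceil y\rho_i\rceil)}{\Pr(R_i=1)}\,\psi(y)\,dy .\tag{C3}$$

The fraction is at most $1$. By (C2) and the local central limit theorem, it tends to $1$ if $i<n$ and to $e^{-\pi y^2/4}$ if $i=n$. By (a), $\psi(y)$ tends to $1$ for $y<z$ and to $0$ for $y>z$.

To pass to the limit, we need an integrable bound on $\psi$. For $i=1$, it vanishes for $y>z$. For $i\ge2$, let $B$ count all members with margin at most $\mu_{i-1}$. This variable is independent of $R_i$, and $\mathbb EB^2=O(\rho_i^2)$ by (b) for layer $i-1$. Since $M_i\ge(R_i-B)\mu_{i-1}$, for $y>z^i$ we have

$$\psi(y)\le\Pr\big(B\ge(y-z^i)\rho_i\big)=O\big((y-z^i)^{-2}\big).$$

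Together with $\psi\le1$, this justifies dominated convergence in (C3), which proves (b). For $i=n$, it shows that $(M/\mu_n)^{1/n}$ converges in distribution to the law with density $e^{-\pi y^2/4}$ on $(0,\infty)$. This is the law of $\sqrt{2/\pi}\,|Z|$. Substituting (C2) proves Theorem 3. ∎

In this regime, $d=n+2$ eventually. Moreover, (A1) gives $\Pi(\epsilon_*)\ge2^{-n}\rho_1\cdots\rho_n=2^{-n}n!\,\mu_n$. Thus $M/\Pi(\epsilon_*)\le2^n/n!$ eventually holds with probability above $1/2$. For $\gamma\le1/2$, the lower factor in Theorem 1 therefore cannot be replaced by $d^{-o(d)}$.

## Appendix D: Bounds that are uniform in the number of layers

**Proof of Theorem 5(i).** Let $K=11L^2$. We prove by induction on $n\ge0$ that, for all real $N>0$ satisfying the hypothesis and all $u>0$,

$$\Pr(M<u^2\Lambda)\le Ku,\qquad\text{where }\Lambda=(N/u^2)^{2^{-n}}.\tag{D1}$$

The theorem follows by taking $u=\sqrt{t/N^{2^{-n}}}$. Indeed, the claim is trivial for $u\ge1$, and $u^2\Lambda\ge t$ otherwise.

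In proving (D1), we may assume that $u<1$. If the tree is a single voter, then $N\le1$ and $u^2\Lambda\le1=M$. This covers $n=0$.

Otherwise, let the top group have $k$ members, and let $R$ be the least number of members whose switch overturns it. Their states are independent uniform signs, and we denote the weighted sum of these signs by $S$. For an integer $r\ge1$, the event $R\le r$ implies $|S|<2Lr$.

By the Littlewood–Offord inequality of Erdős [13], a sum of $k$ independent uniform signs with weights at least $1$ lies in a given half-open interval of length $2$ with probability at most $\binom{k}{\lfloor k/2\rfloor}2^{-k}\le k^{-1/2}$. Hence $\Pr(R<r)\le2Lr/\sqrt k$ for all real $r\ge0$.

Let $B$ count the members with margin below $t$. As in Appendix C, $B$ is independent of $R$. Overturning the outcome switches at least $R$ members, so $M\ge(R-B)t$. Consequently,

$$\Pr(M<rt)\le\Pr(R<B+r)\le\frac{2L}{\sqrt k}\,(\mathbb EB+r).\tag{D2}$$

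If $\sqrt k\ge2Lu\Lambda/K$, then $M\ge R$ already gives

$$\Pr(M<u^2\Lambda)\le2Lu^2\Lambda/\sqrt k\le Ku .$$

Suppose instead that $\sqrt k<2Lu\Lambda/K$. Each member satisfies the hypothesis with $n-1$ and $N/k$. Put $u'=u/(3L\sqrt k)$ and $t=u'^2\Lambda^2$. Since $N/(ku'^2)\ge N/u^2$, the induction hypothesis gives $\mathbb EB\le kKu'$. Taking $r=u^2\Lambda/t=9L^2k/\Lambda$ in (D2), we obtain

$$\Pr(M<u^2\Lambda)\le\frac23Ku+\frac{18L^3\sqrt k}{\Lambda}\le\Big(\frac23K+\frac{36L^4}{K}\Big)u\le Ku .$$

This proves (D1). ∎

**Proof of Theorem 5(ii).** We may assume that $\gamma\le1$. Put $s=\lceil N^{2^{1-n}}\rceil$ and $G=\lceil512/\gamma^2\rceil$, and choose

$$h_i=4s^{2^{n-1-i}}\quad(i<n),\qquad h_n=Gs .$$

The hierarchy has at least $s^{2^{n-1}}\ge N$ voters.

A group has margin one exactly when $R_i=1$ and some member on the winning side has margin one. By (C1), the probabilities $q_i=\Pr(M_i=1)$ therefore obey the standard branching recursion for pivotal voters,

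$$q_0=1,\qquad q_i=\frac{c_{k_i}}{h_i}\Big[1-(1-q_{i-1})^{h_i}\Big].\tag{D3}$$

If $h_iq_{i-1}\ge1$, then Lemma 1 gives $q_i\ge(1-e^{-1})/\sqrt{h_i}\ge1/(2\sqrt{h_i})$. Since $h_{i+1}=2\sqrt{h_i}$ for $1\le i\le n-2$, induction yields $q_{n-1}\ge1/(4\sqrt s)$.

At the top, $\mathbb ER_n\le\sqrt{k_n}\le\sqrt{2Gs}$. Thus $R_n\le2\sqrt{2Gs}/\gamma$ with probability at least $1-\gamma/2$.

Among the first $h_n$ members on the winning side, the number $Y$ with margin one is binomial with mean at least $G\sqrt s/4$. By Chebyshev's inequality, with probability at least $1-16/G\ge1-\gamma/2$,

$$Y\ge G\sqrt s/8\ge2\sqrt{2Gs}/\gamma .$$

When both events occur, $Y\ge R_n$, and so $M=R_n\le(4\sqrt G/\gamma)\,N^{1/2^n}$. ∎
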